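\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{res}{Result}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\DAN}{\mathrm{DAN}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
{\large Necessary and Sufficient Conditions for the Weighted Bootstrap\\ in AR(1) Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when the Weighted Bootstrap consistently estimates the distribution of the least squares estimator in an AR(1) model. For a fixed real coefficient and iid errors, it does so if and only if the coefficient lies in $(-1,1)$ and the errors belong to the domain of attraction of the normal law. We then allow arbitrary bounded heteroscedasticity and a coefficient $\theta_n$ that moves with the sample size. For errors in that domain and bounded $\theta_n$, consistency holds if and only if $n(1-|\theta_n|)\to\infty$. The variance may be infinite, and the negative results assume no regularity of the tails. The Paired and Bayesian Bootstraps and normal weights are special cases.
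\end{abstract}

\section{Weighted Bootstrap in the AR(1) model}

Suppose that $X_0,\ldots,X_n$ are observed from
\begin{equation}\label{ar}
X_t=\theta X_{t-1}+Z_t,\qquad Z_t=\tau_t\eps_t,\qquad t=1,\ldots,n,
\end{equation}
where the $\eps_t$ are iid copies of $\eps\sim F$. The constants $\theta=\theta_n$ and $\tau_t=\tau_{nt}$ may change with $n$. Given random weights $w_t=1+\sigma_nW_t$, independent of the data, the least squares estimator and its Weighted Bootstrap version are
\[
\hat\theta_n=\frac{\sum X_tX_{t-1}}{\sum X_{t-1}^2},\qquad
\hat\theta_n^*=\frac{\sum w_tX_tX_{t-1}}{\sum w_tX_{t-1}^2}.
\]
Unmarked sums and maxima run over $1\le t\le n$. Put $T=\hat\theta_n-\theta$ and $T^*=\sigma_n^{-1}(\hat\theta^*_n-\hat\theta_n)$, each being $0$ when its denominator vanishes. Write $P_B$ and $E_B$ for probability and expectation given the data. We call the bootstrap \textbf{consistent} if
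\[
\Delta_n=\sup_x\big|P_B(T^*\le x)-P(T\le x)\big|\cp0 .
\]
Multiplying $T$ and $T^*$ by a common rate does not change $\Delta_n$, so neither a rate nor a limit law is presupposed.

Bhattacharya (2012, Theorem 1) proves consistency for a stationary process with fixed $|\theta|<1$ and $E\eps^4<\infty$, and goes on to treat two alternating variances. The general theorem of Chatterjee and Bose (2005) on estimating equations also needs four moments in this model. Gon\c{c}alves and Kilian (2004) justify the Paired Bootstrap under more than four moments; they allow conditional heteroscedasticity, which we do not consider. Pr\'a\v{s}kov\'a (2002) treats the wild bootstrap for heteroscedastic errors of finite variance. For nonnegative affine processes with more than two moments, Anne, Lu, Yu and Zhou (2026) find that random weighting works under mild stationarity and fails local to unity.

Normal limits for $\hat\theta_n$ itself are known more widely. See Davis and Resnick (1985) for infinite variance, Giraitis and Phillips (2006) and Phillips and Magdalinos (2007) for drifting $\theta_n$, and Huang, Pang and Weng (2014) for both together. The prototype of a necessary condition for the bootstrap is the theorem of Gin\'e and Zinn (1989) on the iid sample mean. We know of no earlier necessary and sufficient condition for $\hat\theta^*_n$.

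\subsection{Conditions and the main theorem}

The model is subject to the following conditions.
\begin{description}
\item[M1.] $F$ is nondegenerate, $E\log^+|\eps|<\infty$, and $E\eps=0$ if $E|\eps|<\infty$.
\item[M2.] $1\le\tau_{nt}\le\bar\tau<\infty$ for all $n$ and $t$.
\item[M3.] $X_0$ is independent of the $\eps_t$ and bounded in probability as $n\to\infty$.
\end{description}
The logarithmic moment is the condition for a stationary solution to exist when $0<|\theta|<1$ and $\tau_t\equiv1$. The lower bound in (M2) can be any positive number, after rescaling $F$. For the weights, whose law may depend on $n$, we assume:
\begin{description}
\item[A1.] $W_1,\ldots,W_n$ are exchangeable, $EW_1=0$, $EW_1^2=1$ and $\rho_n=EW_1W_2\to0$.
\item[A2.] $\sigma_n>0$ and $\sup_n\sigma_n<\infty$.
\item[A3.] $n^{-1}\sum W_t^2\cp1$, and $W_1^2$ is uniformly integrable in $n$.
\item[A4.] Either all $w_t\ge0$, or $(W_1,\ldots,W_n)$ has the law of $(-W_1,\ldots,-W_n)$.
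\end{description}
These conditions are in force throughout. Let $L(x)=E\eps^2I(|\eps|\le x)$. We write $F\in\DAN$ if $F$ is in the domain of attraction of the normal law, that is, if $L$ is slowly varying at infinity.

\begin{thm}\label{main}
\begin{description}
\item[(a)] Let $\theta\in\mathbb R$ be fixed and $\tau_t\equiv1$. The bootstrap is consistent if and only if $|\theta|<1$ and $F\in\DAN$.
\item[(b)] Let $\limsup|\theta_n|<1$. It is consistent if and only if $F\in\DAN$.
\item[(c)] Let $F\in\DAN$ and let $\theta_n$ be bounded. It is consistent if and only if $n(1-|\theta_n|)\to\infty$.
\item[(d)] Let $\bar\theta_n\ge0$, and let $X_0$ and the $\tau_t$ not depend on $\theta$. Then $\sup_{|\theta|\le\bar\theta_n}E\Delta_n\to0$ if and only if $F\in\DAN$ and $n(1-\bar\theta_n)\to\infty$.
\end{description}
\end{thm}
Sufficiency is proved in Section 2 and necessity in Section 3.

\subsection{Some choices of weights}

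For the Paired Bootstrap, $(w_1,\ldots,w_n)\sim Mult(n;\frac1n,\ldots,\frac1n)$. Here $\sigma_n^2=1-1/n$ and $\rho_n=-1/(n-1)$. For the Bayesian Bootstrap the weights are $n$ times a uniform Dirichlet vector, and $\rho_n$ is the same. Both schemes satisfy (A3); see Praestgaard and Wellner (1993). Conditions (A1)--(A4) also hold for iid weights from a fixed law with mean one and finite positive variance, if that law is supported on $[0,\infty)$ or is symmetric about one, as $N(1,1)$ is.

\subsection{Established results}

Below, $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. Products of vectors are taken coordinatewise.

\begin{res}[Praestgaard and Wellner 1993, Lemma 4.6]\label{pw}
Assume (A1) and (A3). If constants $\alpha_t=\alpha_{nt}$ satisfy $\sum\alpha_t=0$, $\sum\alpha_t^2=1$ and $\max|\alpha_t|\to0$, then $\sum\alpha_tW_t\cd N(0,1)$.
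\end{res}
Their conditions concern $W_t-\bar W$, with $\bar W=n^{-1}\sum W_t$. The centring is harmless, since $E\bar W^2\le n^{-1}+|\rho_n|\to0$.

\begin{res}[see Cs\"org\H{o}, Szyszkowicz and Wang 2003, Lemma 1]\label{dan}
$F\in\DAN$ if and only if $x^2P(|\eps|>x)=o(L(x))$ as $x\to\infty$. In that case also $xE|\eps|I(|\eps|>x)=o(L(x))$ and $E\eps^4I(|\eps|\le x)=o(x^2L(x))$.
\end{res}

\begin{res}[see Hall and Heyde 1980, Corollary 3.1]\label{mclt}
Let $\{\eta_{nt},\mathcal F_{nt}\}$ be a martingale difference array with $\sum E(\eta_{nt}^2|\mathcal F_{n,t-1})\cp1$ and $\sum E(\eta_{nt}^4|\mathcal F_{n,t-1})\cp0$. Then $\sum\eta_{nt}\cd N(0,1)$.
\end{res}

\begin{res}[L\'evy 1931]\label{levy}
If a series of independent random variables converges a.s., and the largest atoms of infinitely many of its terms have masses bounded away from one, then its sum has no atoms.
\end{res}

\subsection{A representation of the bootstrap estimator}

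Write $a_t=X_{t-1}$ and
\[
D=\sum a_t^2,\quad S=\sum a_tZ_t,\quad Q=\sum a_t^2Z_t^2,\quad R=\sum Z_t^2,\quad h=D^{-2}\sum a_t^4 .
\]
Then $T=S/D$. Let $\xi_t=a_t(Z_t-Ta_t)$, $V=\sum\xi_t^2$ and $s=\sqrt V/D$, with $s=0$ if $D=0$. Thus $s$ is the usual heteroscedasticity-robust standard error. We have
\begin{equation}\label{vq}
|\sqrt V-\sqrt Q|\le\|\xi-aZ\|=|S|\sqrt h,\qquad h\le\max a_t^2/D\le1 .
\end{equation}
Squaring (\ref{ar}) and summing gives the familiar identity
\begin{equation}\label{id}
(1-\theta^2)D=R+2\theta S+X_0^2-X_n^2 .
\end{equation}
Since $\sum\xi_t=0$, whenever $s>0$ and $B\ne0$ we have
\begin{equation}\label{rep}
T^*=s\,\frac AB,\qquad A=\sum\alpha_tW_t,\qquad B=\sum p_tw_t,
\end{equation}
where $\alpha_t=\xi_t/\sqrt V$ and $p_t=a_t^2/D$. These coefficients satisfy
\begin{equation}\label{ap}
\sum\alpha_t=0,\qquad\sum\alpha_t^2=1,\qquad p_t\ge0,\qquad\sum p_t=1 .
\end{equation}
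For any such coefficients, (A1) gives
\begin{equation}\label{mom}
E_BA^2=1-\rho_n,\quad E_BAW_t=(1-\rho_n)\alpha_t,\quad E_B(B-1)^2\le\sigma_n^2\Big(\sum p_t^2+|\rho_n|\Big).
\end{equation}

\section{Consistency of the Weighted Bootstrap}

In this section $F\in\DAN$, so that $E\eps=0$. Put $\ell(x)=E\min(\eps^2,x^2)$ and
\[
\psi(x)=E\min(x^2\eps^2,1)=x^2\ell(1/|x|).
\]
Both functions are continuous and nondecreasing on $(0,\infty)$. By Result \ref{dan}, $\ell\sim L$ is slowly varying. Potter's bound (Bingham, Goldie and Teugels 1987, Theorem 1.5.6) therefore gives
\begin{equation}\label{pot}
\psi(\lambda x)\le C|\lambda|\psi(x)\qquad\text{for }|\lambda|\le1,\ |x|\le1 .
\end{equation}
For large $n$ define $b_n$ by $n\psi(1/b_n)=1$. Then $b_n\to\infty$ and $nL(b_n)\sim b_n^2$.

\subsection{Weighted sums of the errors}

\begin{lem}\label{pred}
Let $c_t=c_{nt}$ be measurable with respect to $\mathcal F_{t-1}=\sigma(X_0,\eps_1,\ldots,\eps_{t-1})$. If $\max|c_t|\cp0$ and $\sum\psi(c_t)\cp1$, then
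\[
\sum c_t\eps_t\cd N(0,1),\qquad\sum c_t^2\eps_t^2\cp1,\qquad\max|c_t\eps_t|\cp0 .
\]
\end{lem}
\hd{Proof} Let $\eta_t=c_t\eps_tI(|c_t\eps_t|\le1)$. Apply Result \ref{dan} with $x=1/|c_t|$. It shows that $\sum E(\eta_t^2|\mathcal F_{t-1})\cp1$, and that each of
\[
\sum P(\eta_t\ne c_t\eps_t|\mathcal F_{t-1}),\qquad\sum|E(\eta_t|\mathcal F_{t-1})|,\qquad\sum E(\eta_t^4|\mathcal F_{t-1})
\]
is $o_P(1)\sum\psi(c_t)$. By Lenglart's inequality, $\eta_t=c_t\eps_t$ for all $t$ with probability tending to one, $\sum\eta_t^4\cp0$, and $\sum[\eta_t^2-E(\eta_t^2|\mathcal F_{t-1})]\cp0$. This gives the last two assertions. Result \ref{mclt}, applied to $\eta_t-E(\eta_t|\mathcal F_{t-1})$, gives the first.

\begin{lem}\label{osc}
Let $v_t$ be uniformly bounded constants and $1\le m\le n$. Let $\omega(m)$ be the maximum of $|\sum_{t\in I}v_t\eps_t|$ over intervals $I\subset\{1,\ldots,n\}$ of at most $m$ points. Then for each $\delta>0$,
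\[
P(\omega(m)>\delta b_n)\le C\delta^{-4}m/n+o(1).
\]
Moreover $\max_{j\le n}\big|b_n^{-2}\sum_{t\le j}Z_t^2-n^{-1}\sum_{t\le j}\tau_t^2\big|\cp0$.
\end{lem}
\hd{Proof} Put $\bar\eps_t=\eps_tI(|\eps_t|\le b_n)$. By Result \ref{dan},
\begin{equation}\label{tr}
nP(\bar\eps_1\ne\eps_1)\to0,\quad nE\bar\eps_1=o(b_n),\quad nE\bar\eps_1^2\sim b_n^2,\quad nE\bar\eps_1^4=o(b_n^4).
\end{equation}
So in $\omega(m)$ we may replace $\eps_t$ by $\bar\eps_t-E\bar\eps_t$. Cut $\{1,\ldots,n\}$ into at most $2n/m$ blocks of length $m$, the last possibly shorter. Each $I$ meets at most two blocks. By Doob's inequality, the largest absolute partial sum within a block has fourth moment at most $Cb_n^4(m^2/n^2+o(m/n))$. Markov's inequality, summed over the blocks, proves the first assertion. The second follows from (\ref{tr}) and Kolmogorov's inequality for the variables $\tau_t^2\bar\eps_t^2$.

\subsection{A Bootstrap Central limit theorem without moments}

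\begin{thm}\label{suff}
Suppose $F\in\DAN$ and $n(1-|\theta_n|)\to\infty$. Condition (A4) may be dropped, and in (M3) the bound $X_0=o_P(b_n)$ is enough. Then there are constants $s_n>0$ such that
\[
s/s_n\cp1,\qquad T/s_n\cd N(0,1),\qquad\sup_x|P_B(T^*/s_n\le x)-\Phi(x)|\cp0 .
\]
In particular the bootstrap is consistent.
\end{thm}
\hd{Proof} Let $k=(1-\theta^2)^{-1}$, so that $1\le k=o(n)$, and let $d_n=kb_n^2n^{-1}\sum\tau_t^2$.

\hd{Claim 1.} $\max_{0\le t\le n}|X_t|=o_P(b_n)$ and $D/d_n\cp1$.

Take $m=\lceil2k\rceil$, so that $|\theta|^m\le e^{-1}$. Write $\theta=\iota|\theta|$ with $\iota=\pm1$, and take $v_t=\iota^t\tau_t$ in Lemma \ref{osc}. Abel summation gives $|\sum_{j<\min(m,t)}\theta^jZ_{t-j}|\le\omega(m)$, where $j$ starts at $0$. Hence
\[
\max_{0\le t\le n}|X_t|\le|X_0|+\omega(m)+e^{-1}\max_{0\le t\le n}|X_t|,
\]
and $\omega(m)=o_P(b_n)$. This proves the first part.

For fixed $\delta>0$, it follows that $S=\sum a_tI(|a_t|\le\delta b_n)\tau_t\bar\eps_t$ with probability tending to one. By (\ref{tr}), this sum is a martingale with variance at most $C\delta^2b_n^4$, plus a term that is $o(b_n^2)$. Thus $S=o_P(b_n^2)$. Now (\ref{id}) and Lemma \ref{osc} give $D/d_n\cp1$.

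\hd{Claim 2.} There are constants $r_n>0$ with $\max|a_t|/r_n\cp0$ and $\sum\psi(\tau_ta_t/r_n)\cp1$.

By Claim 1, $k\max a_t^2/D\cp0$. Letting $m/k\to\infty$ slowly enough, we obtain new integers $m=m_n$ such that
\[
|\theta|^m\to0,\qquad m\max a_t^2/D\cp0 .
\]
The second relation forces $m=o(n)$. Put $\tilde a_t=a_t-\theta^ma_{t-m}$, with $a_t=0$ for $t\le0$. Then
\begin{equation}\label{til}
(1-|\theta|^m)\max|a_t|\le\max|\tilde a_t|\le2\max|a_t|,\qquad\|\tilde a\|\ge(1-|\theta|^m)\|a\| .
\end{equation}
So, with $z_t=\tau_t\tilde a_t$ and $z^*=\max|z_t|$, we have $\delta_n=m(z^*)^2/\|z\|^2\cp0$.

Cut $\{1,\ldots,n\}$ into consecutive blocks $I_l$ of length $m$, the last possibly shorter. For $r>0$ put
\[
H_l=\sum_{t\in I_l}\psi(z_t/r),\qquad\bar H_l=\min(H_l,1).
\]
For $t>m$ we have $\tilde a_t=\sum_{j=0}^{m-1}\theta^jZ_{t-1-j}$, so the sequence $H_l$ is 1-dependent. Monotonicity of $\psi$ and $\ell$ gives
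\[
H_l\le m(z^*)^2r^{-2}\ell(r/z^*),\qquad\sum_lH_l\ge\|z\|^2r^{-2}\ell(r/z^*).
\]
Hence $\max_lH_l\le\delta_n\sum_lH_l$ for every $r$. As $\min(x,1)/x$ is nonincreasing, also
\begin{equation}\label{neg}
\max_l\bar H_l\le\delta_n\sum_l\bar H_l .
\end{equation}

The function $r\mapsto\sum_lE\bar H_l$ is continuous and tends to $0$ as $r\to\infty$. Its limit at $r=0$ is at least $c(n/m-2)$, because $P(z_t\ne0)\ge c$ for $t\ge2$ by nondegeneracy of $F$. For large $n$ we may therefore fix $r=r_n$ with $\sum_lE\bar H_l=1$.

Then $\max_l\bar H_l\cp0$ by (\ref{neg}). The even blocks are independent, as are the odd ones, so $\sum_lP(\bar H_l>\delta)\to0$ for each $\delta>0$. Consequently
\[
\mathrm{Var}\Big(\sum_l\bar H_l\Big)\le3\sum_lE\bar H_l^2\le3\delta+o(1).
\]
It follows that $\sum_lH_l\cp1$. Also $\psi(z^*/r_n)\cp0$, which with (\ref{til}) gives $\max|a_t|/r_n\cp0$.

It remains to pass from $\tilde a$ to $a$. The functional $N(v)=[\sum\psi(\tau_tv_t/r_n)]^{1/2}$ is subadditive by Minkowski's inequality, and we have shown $N(\tilde a)\cp1$. Use (\ref{pot}) with $\lambda=\theta^m\tau_t/\tau_{t-m}$ and $x=\tau_{t-m}a_{t-m}/r_n$. With probability tending to one,
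\[
|N(a)-N(\tilde a)|\le N(a-\tilde a)\le C|\theta|^{m/2}N(a).
\]
Thus $N(a)\cp1$, and Claim 2 follows.

\medskip
Now Lemma \ref{pred}, with $c_t=\tau_ta_t/r_n$, yields
\[
S/r_n\cd N(0,1),\qquad Q/r_n^2\cp1,\qquad\max|a_tZ_t|/r_n\cp0 .
\]
Since $h\cp0$ by Claim 1, (\ref{vq}) gives $V/r_n^2\cp1$ and $\max|\alpha_t|\cp0$. The first two assertions follow with $s_n=r_n/d_n$. By (\ref{mom}), $E_B(B-1)^2\le\sigma_n^2(h+|\rho_n|)\cp0$. Along subsequences on which these limits hold a.s., Result \ref{pw}, (\ref{rep}) and P\'olya's theorem give the third assertion. The theorem is proved.

\hd{Remark 1.} The theorem covers the stationary start $X_0=\sum_{j\ge0}\theta_n^j\eps_{-j}$, even when $|\theta_n|\to1$. Indeed, truncation at $b_n$ gives $E|X_0|\le\sqrt{kL(b_n)}+4kE|\eps|I(|\eps|>b_n)=o(b_n)$.

Boundedness of $\sigma_n$ was used only to get $\sigma_n^2(h+|\rho_n|)\cp0$. Bhattacharya (2012) permits $\sigma_n^2=o(n)$ with $\sigma_n^2\rho_n=O(1/n)$. Under his assumptions $h=O_P(1/n)$ by the ergodic theorem, so the proof covers those weights as well.

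\hd{Remark 2.} The limit need not be the classical $N(0,1-\theta^2)$. Let $\theta=0$, $\tau_t\equiv1$ and $X_0=0$, and let $\eps$ be symmetric with $P(|\eps|>x)=x^{-2}$ for $x\ge1$. Then $d_n\sim n\log n$. We may take $m=1$ in Claim 2, so that $r_n$ solves $(n-1)E\min(\eps_1^2\eps_2^2,r^2)=r^2$. This expectation equals $1+2\log r+2\log^2r$, whence $r_n^2\sim\frac12n\log^2n$. Thus $\sqrt n\,T\cd N(0,\frac12)$, and the bootstrap reproduces the variance $\frac12$.

\section{Inconsistency of the Weighted Bootstrap}

\subsection{A criterion for inconsistency}

We first show that, whatever the data, the bootstrap distribution puts a fixed amount of mass at the scale $s$.

\begin{lem}\label{mass}
There is $c_0\in(0,1)$ such that $P_B(B\ne0,\ c_0\le|A/B|\le1/c_0)\ge c_0$ for all large $n$ and all coefficients satisfying (\ref{ap}).
\end{lem}
\hd{Proof} Each lower bound below is meant for large $n$, uniformly in the coefficients.

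\hd{Step 1.} $E_B|A|\ge c$.

Otherwise $E_B|A|\to0$ along some sequence. By (\ref{mom}), for every $M$,
\[
(1-\rho_n)|\alpha_t|\le ME_B|A|+[2EW_1^2I(|W_1|>M)]^{1/2}.
\]
So $\max|\alpha_t|\to0$ by (A3), and Result \ref{pw} contradicts $E_B|A|\to0$.

\hd{Step 2.} $\min_tE_B(|A|w_t)\ge c$.

For symmetric weights $E_B(|A|W_t)=0$, and Step 1 applies. For nonnegative weights, suppose $E_B(|A|w_t)\to0$ along a sequence, with $t=t_n$. Then $\sigma_n(1-\rho_n)|\alpha_t|=|E_BAw_t|\to0$. Interchanging $W_t$ and $W_u$ changes $A$ by $(\alpha_t-\alpha_u)(W_u-W_t)$. Hence, by exchangeability,
\[
\big|E_B(|A|W_t)-E_B(|A|W_u)\big|\le2|\alpha_t-\alpha_u| .
\]
Averaging over $u$ gives $|E_B(|A|W_t)|\le E_B|A\bar W|+2|\alpha_t|+2n^{-1/2}$. Therefore $\sigma_nE_B(|A|W_t)\to0$, and $E_B(|A|w_t)=E_B|A|+o(1)$. This contradicts Step 1.

\hd{Step 3.} By Step 2, $E_B|AB|\ge\sum p_tE_B(|A|w_t)\ge c_1>0$. For any event $G$,
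\[
E_B(|AB|I_G)\le\sqrt2\max_t(E_Bw_t^2I_G)^{1/2},
\]
so the variables $|AB|$ are uniformly integrable. Hence $P_B(|AB|\ge c_1/2)\ge c_2>0$. By (\ref{mom}) there is $M$ with $P_B(\max(|A|,|B|)>M)\le c_2/2$. With probability at least $c_2/2$, both $|A|$ and $|B|$ then lie in $[c_1/(2M),M]$. The lemma follows.

\medskip
By a \emph{version} of the sample we mean the output of (\ref{ar}) from a random input $(X_0',\eps_1',\ldots,\eps_n')$ whose law is contiguous to that of $(X_0,\eps_1,\ldots,\eps_n)$. That is, events of vanishing probability for the original input also have vanishing probability for the new one. Versions need only be defined along a subsequence. Quantities computed from a version carry a prime.

\begin{lem}\label{crit}
Suppose that for every $J$ and $\Lambda$ there are $J$ jointly defined versions, along a common subsequence, with the following property. With probability bounded away from zero, their standard errors are positive and any two of them differ by a factor exceeding $\Lambda$. Then the bootstrap is inconsistent.

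In particular, it is inconsistent if, along a subsequence, $\log s$ minus suitable constants converges in distribution to a law with unbounded support.
\end{lem}
\hd{Proof} Take $J>1/c_0$ and $\Lambda=c_0^{-2}$. If the bootstrap were consistent, contiguity would put the bootstrap law of each version within Kolmogorov distance $o_P(1)$ of the law of $T$. On the stated event the $J$ sets $\{x:c_0s'\le|x|\le s'/c_0\}$ are disjoint. By Lemma \ref{mass} and (\ref{rep}), the law of $T$ gives each of them mass at least $c_0-o_P(1)$. This is impossible, as $Jc_0>1$. For the last assertion use $J$ independent copies of the sample.

\subsection{Errors outside the normal domain of attraction}

\begin{thm}\label{tails}
Let $F\notin\DAN$. The bootstrap is inconsistent if (i) $\limsup|\theta_n|<1$, or if (ii) $\tau_t\equiv1$ and $\theta$ is fixed at $1$ or at $-1$.
\end{thm}
\hd{Proof} We construct the versions required by Lemma \ref{crit} by planting a few large errors in the sample.

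\hd{Step 1. The sample sizes.} By Result \ref{dan} there is a sequence $x\to\infty$ along which $q=P(|\eps|>x)$ satisfies $x^2q\ge cL(x)>0$. Take $n=\lceil\delta/q\rceil$, where the constant $\delta>0$ will be chosen small. Eventually $nq\le2\delta$ and $nL(x)\le C\delta x^2$. So for $0<\eta\le1$,
\begin{equation}\label{small}
P(R>\eta^2x^2)\le nq+\frac{\bar\tau^2nL(x)}{\eta^2x^2}\le C\delta/\eta^2 ,
\end{equation}
with $C$ independent of $\delta$. Along a further subsequence one of the following holds.
\begin{description}
\item[Case A.] There are $y=y_n\ge x$ with $P(y\le|\eps|\le2y)\ge cq$.
\item[Case B.] $\sup_{y\ge x}P(y\le|\eps|\le2y)=o(q)$.
\end{description}
In Case B, the law of $\log|\eps|$ given $|\eps|>x$ puts uniformly vanishing mass on intervals of any fixed length.

\hd{Step 2. Planting.} Fix $K$, and let $G=G_n\subset\mathbb R$ satisfy $\liminf nF(G)>0$. Independently of the sample, choose distinct positions $i_1,\ldots,i_K$, no $K$-tuple having probability above $C_Kn^{-K}$. Replace the $\eps_t$ at these positions by independent draws from $F$ conditioned on $G$. The new input has density at most
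\[
C_K\Big(\frac{\#\{t:\eps_t\in G\}}{nF(G)}\Big)^K
\]
with respect to the old one. The count is binomial with mean $nF(G)$, so this density is bounded in $L^2$. Thus planting produces a version.

\hd{Step 3. The standard error after planting, under (i).} Choose $\vartheta\in(0,1)$ with $|\theta_n|\le\vartheta$ eventually. Call $i\in\{2,\ldots,n-1\}$ \emph{good} if
\[
M^{-1}\le|a_i|\le M\qquad\text{and}\qquad\sum_{t=i}^n\vartheta^{t-i}|Z_t|\le M .
\]
By (M1)--(M3), $a_i$ and this sum are tight uniformly in $i$ and $n$. Also $P(|a_i|<1/M)\le\sup_zP(|\eps-z|<1/M)$, which stays away from one for large $M$. So we can fix $M$ and $\pi>0$ such that each such $i$ is good with probability at least $4\pi$. For large $n$ there are then at least $\pi n$ good positions with probability at least $2\pi$. Since $\|a\|\le(|X_0|+\sqrt R)/(1-\vartheta)$, (\ref{small}) lets us fix $\delta$ so that the event
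\[
\mathcal E=\{\|a\|\le x,\text{ and at least }\pi n\text{ positions are good}\}
\]
has probability at least $\pi$. Let $\Gamma=\sqrt Q+|S|$, computed from the original sample.

\hd{Claim.} Suppose $\|a\|\le y$. Plant values with moduli in $[y,2y]$ at good positions $i_1<\cdots<i_K$ satisfying $y\vartheta^{i_{l+1}-i_l-1}\le1$ for $l<K$. If $y$ exceeds a constant, then
\begin{equation}\label{two}
\frac1{CK^2}\,\frac{\Gamma+y}{y^2}\le s'\le\frac C{\sqrt K}\,\frac{\Gamma+y}{y^2}.
\end{equation}
The constants depend only on $\vartheta$, $M$ and $\bar\tau$.

To prove this, let $g=a'-a$ and $i_{K+1}=n$. Then $g_{t+1}=\theta g_t+Z_t'-Z_t$, so $g_t=0$ for $t\le i_1$, and
\[
|g_t|\le Cy\vartheta^{t-1-i_l}\qquad\text{for }i_l<t\le i_{l+1}.
\]
The spacing condition gives $|a'_{i_l}|\le C$ for $l\le K$, and hence $|a'_{i_l+1}|\ge y/2$. Together with $\|a\|\le y$, these bounds give
\begin{equation}\label{dp}
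\max|a_t'|\le Cy,\qquad Ky^2/4\le D'\le CKy^2,\qquad h'\le C/K .
\end{equation}
At a planted position, $|a_t'Z_t'-a_tZ_t|\le Cy$. Elsewhere this difference is $|g_tZ_t|$, and by goodness its sum over the unplanted stretch following $i_l$ is at most $Cy$. Therefore
\begin{equation}\label{sp}
|S'-S|\le CKy,\qquad|\sqrt{Q'}-\sqrt Q|\le C\sqrt K\,y .
\end{equation}
By (\ref{vq}), (\ref{dp}) and (\ref{sp}), $\sqrt{V'}\le C(\Gamma+\sqrt Ky)$. Dividing by $D'$ gives the upper bound.

For the lower bound take $i=i_1$. The position $i+1$ is not planted, so $|Z'_{i+1}|\le C$. The inequalities $|\xi'_{i+1}|\le\sqrt{V'}$ and $|\xi'_i|\le\sqrt{V'}$ give, respectively,
\[
|T'|y^2/4\le\sqrt{V'}+Cy,\qquad y/M\le\sqrt{V'}+M^2|T'| .
\]
For large $y$ these imply $y\le C\sqrt{V'}$ and $|T'|y^2\le C\sqrt{V'}$. Hence $|S'|=|T'|D'\le CK\sqrt{V'}$, and $\sqrt{Q'}\le CK\sqrt{V'}$ by (\ref{vq}). Now (\ref{sp}) gives $\Gamma+y\le CK\sqrt{V'}$, and (\ref{dp}) completes the proof of the Claim.

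\hd{Step 4. Proof of (i).} In Case A take $G=\{z:y\le|z|\le2y\}$. Since $nP(|\eps|\ge y)$ is bounded below and $E\log^+|\eps|<\infty$, we have $\log y=o(n)$. So uniformly chosen positions satisfy the spacing condition with probability tending to one. Choose $K_1<\cdots<K_J$ with $\sqrt{K_{j+1}}>\Lambda C^2K_j^2$, where $C$ is the constant in (\ref{two}). From one sample form $J$ versions by independent uniform plantings of $K_1,\ldots,K_J$ values. With probability bounded away from zero, $\mathcal E$ occurs and all the chosen positions are good and properly spaced. By (\ref{two}), Lemma \ref{crit} applies.

In Case B take $G=\{z:|z|>x\}$, and form $J$ versions by independent uniform plantings of one value each. Let $y_1,\ldots,y_J$ be the moduli of these values. Then $|\log(y_j/y_l)|\cp\infty$ for $j\ne l$. The function $f(y)=(\Gamma+y)/y^2$ satisfies $f(\lambda y)\le f(y)/\lambda$ for $\lambda\ge1$. By (\ref{two}) with $K=1$ and $y=y_j$, Lemma \ref{crit} again applies.

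\hd{Step 5. Proof of (ii).} Let $\mu=E\eps I(|\eps|\le x)$, so that $\mu^2\le L(x)=o(x^2)$. Put $\nu=\mu$ if $\theta=1$ and $\nu=0$ if $\theta=-1$, and let $H=n|\nu|$. We have $\theta^tX_t=X_0+\sum_{j\le t}\theta^j\eps_j$. Truncation at $x$, Kolmogorov's inequality and (\ref{small}) show that, for small $\delta$,
\[
R\le x^2\qquad\text{and}\qquad\max_{0\le t\le n}|\theta^tX_t-\nu t|\le x
\]
with probability at least $1/2$. We work on this event and plant at even positions only. The moduli of the removed values sum to at most $x$ with probability tending to one. Then, for all $t$,
\begin{equation}\label{path}
\big|\theta^tX_t'-\nu t-(\text{sum of the values planted up to time }t)\big|\le2x .
\end{equation}

In this step $\lesssim$ and $\asymp$ hide absolute constants, and the bounds hold for large $n$. Suppose that $\max|a_t'|\lesssim U$ and $D'\gtrsim nU^2$ for some $U>0$. Then $h'\lesssim1/n$. Since $|S'|\le\sqrt{nQ'}$ and $|T'|\le\sqrt{R'/D'}$, we get
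\begin{equation}\label{lev}
\sqrt{V'}\lesssim\sqrt{Q'},\qquad\max|T'a_t'|\lesssim\sqrt{R'/n}.
\end{equation}
The second bound shows that $|\xi_i'|\ge|a_i'Z_i'|/2$ at each planted position whose value has at least half the largest planted modulus.

In Case A, pass to a subsequence along which $H/y$ has a limit in $[0,\infty]$ and $nF(G)$ is bounded below, where $G$ is one of $[y,2y]$ and $[-2y,-y]$. Plant $K$ values from $G$ uniformly in $[n/4,n/2]$. Take $K$ even and, if $\lim H/y$ is finite, take $K\ge4(\lim H/y+3)$. Put $U=H+Ky$. By (\ref{path}), $\max|a_t'|\lesssim U$, and $|a_t'|\gtrsim U$ for all $t$ after the $(K/2)$th planted position. So (\ref{lev}) holds, and $\sqrt{Q'}\lesssim U\sqrt{R'}\lesssim U\sqrt Ky$. The last $K/2$ planted positions give $\sqrt{V'}\gtrsim U\sqrt Ky$. Thus
\[
s'\asymp\frac{\sqrt K\,y}{n(H+Ky)} .
\]
This has order $1/(n\sqrt K)$ if $\lim H/y$ is finite, and $\sqrt Ky/(nH)$ otherwise. In either case Lemma \ref{crit} applies, with $J$ widely spaced values of $K$.

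In Case B take $G=\{z:|z|>x\}$. Plant one value, of modulus $y_0$, uniformly in $[n/4,n/3]$; this planting is shared by all $J$ versions. In version $j$ independently plant a second value, of modulus $y_j$, uniformly in $[n/2,2n/3]$. With probability at least $1/(J+1)$ we have $y_0\le\min_{j\ge1}y_j$, and we work on this event.

Put $H_0=\max(H,y_0)$ and $U=\max(H_0,y_j)$. In Case B, each of $y_0/x$, $|\log(y_0/H)|$ and $|\log(y_j/H_0)|$ tends to infinity in probability, the second being infinite if $H=0$. So the terms in (\ref{path}) cannot cancel. With probability tending to one, $\max|a_t'|\lesssim U$, and $|a_t'|\gtrsim U$ for $t>2n/3$. Moreover $|a_t'|\lesssim H_0$ up to and including the second planted position, at which $|a_t'|\gtrsim H_0$. Hence
\[
H_0y_j\lesssim\sqrt{V'}\lesssim\sqrt{Q'}\lesssim H_0y_0+H_0y_j+Ux\lesssim H_0y_j ,
\]
and $s'\asymp n^{-1}\exp(-|\log(y_j/H_0)|)$. Given $y_0$, the variables $|\log(y_j/H_0)|$ are independent and put uniformly vanishing mass on intervals of fixed length. Their mutual distances therefore tend to infinity in probability. Lemma \ref{crit} completes the proof.

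\subsection{Coefficients near or outside the unit circle}

\begin{thm}\label{roots}
Suppose that along a subsequence one of the following holds:
\begin{description}
\item[(i)] $F\in\DAN$ and $n(1-|\theta_n|)\to\gamma\in\mathbb R$;
\item[(ii)] $F\in\DAN$, $|\theta_n|\to1$ and $n(1-|\theta_n|)\to-\infty$;
\item[(iii)] $\theta_n\to\theta_\infty$ with $1<|\theta_\infty|<\infty$.
\end{description}
Then the bootstrap is inconsistent.
\end{thm}
\hd{Proof} We pass to further subsequences freely. The three approximations to the path $X_t$ are the classical ones of Chan and Wei (1987), Phillips and Magdalinos (2007) and Anderson (1959), adapted to our conditions.

\hd{Case (i).} We may assume that $\theta_n$ has constant sign $\iota$. By the Arzel\`a--Ascoli theorem we may also assume that $n^{-1}\sum_{t\le nu}\tau_t^2\to\eta(u)$ uniformly on $[0,1]$, where $du\le d\eta\le\bar\tau^2du$. The process $b_n^{-1}\sum_{t\le nu}\iota^tZ_t$ then converges weakly to a continuous centred Gaussian process $G$ with independent increments and variance $\eta$. Indeed, Lemma \ref{pred} and slow variation of $\ell$ give the limits of the increments, and Lemma \ref{osc} gives tightness.

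Summation by parts shows that $\iota^{\lfloor nu\rfloor}X_{\lfloor nu\rfloor}/b_n$ converges weakly to
\[
Y(u)=G(u)-\gamma\int_0^ue^{-\gamma(u-v)}G(v)\,dv .
\]
With the second part of Lemma \ref{osc}, this gives
\[
\Big(\frac D{nb_n^2},\frac Q{b_n^4}\Big)\cd\Big(\int_0^1Y^2du,\int_0^1Y^2d\eta\Big).
\]
Both limits are a.s.\ positive. Moreover $h=O_P(1/n)$, and $S=O_P(b_n^2)$ by (\ref{id}). So $V/Q\cp1$ by (\ref{vq}). Hence $ns$ converges in distribution to a variable lying between $(\int Y^2du)^{-1/2}$ and $\bar\tau(\int Y^2du)^{-1/2}$. As $Y$ is a nonzero Gaussian process, $\int Y^2du$ is unbounded. Lemma \ref{crit} applies.

\hd{Case (ii).} Put $k=(\theta^2-1)^{-1}$ and $\lambda=n/k$. Both tend to infinity, and eventually $|\theta|^n\ge e^{\lambda/4}$. Solving (\ref{ar}) backwards gives
\[
a_t=X_nu_t+e_t,\qquad u_t=\theta^{t-1-n},\qquad e_t=-\sum_{j=t}^n\theta^{t-1-j}Z_j .
\]
Here $\|u\|^2\sim k$. In reversed time, $-\theta e_t$ is an autoregression with coefficient $1/\theta$ started at zero. So $\max|e_t|=o_P(b_n)$ by Claim 1 of Theorem \ref{suff}.

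Choose $\beta_1$ and $\beta_2$ such that $\sum\psi(\tau_t\theta^{-t}/\beta_1)=\sum\psi(\tau_tu_t/\beta_2)=1$. Since $|\theta|^{-j}\ge e^{-1/2}$ for $j\le k$, we have $\lfloor k\rfloor\psi(e^{-1/2}/\beta_i)\le1$. Therefore $\beta_i\to\infty$. Comparing with $n\psi(1/b_n)=1$ through (\ref{pot}) gives $b_n\le C\lambda\beta_i$. By Lemma \ref{pred},
\[
\frac{X_n}{\theta^n\beta_1}\cd N(0,1),\qquad\frac{\|uZ\|}{\beta_2}\cp1,\qquad\sum u_tZ_t=O_P(\beta_2).
\]
Thus $\kappa_n=\max|e_t|/|X_n|=o_P(\lambda e^{-\lambda/4})$. As $\|e\|\le\kappa_n\sqrt{k\lambda}\,|X_n|$, we get $D/(kX_n^2)\cp1$ and $h=O_P(1/k)$. Also
\[
\|eZ\|\le\kappa_n|X_n|\sqrt R=|X_n|\beta_2\,O_P(\kappa_n\lambda),
\]
so that $\sqrt Q/(|X_n|\beta_2)\cp1$. Finally,
\[
|S|\sqrt h\le\Big(\Big|X_n\sum u_tZ_t\Big|+\sqrt n\,\|eZ\|\Big)\sqrt h=|X_n|\beta_2\,O_P(k^{-1/2}+\kappa_n\lambda^{3/2}).
\]
By (\ref{vq}), $s=(1+o_P(1))\beta_2/(k|X_n|)$. So $sk|\theta|^n\beta_1/\beta_2$ converges in distribution to the reciprocal of an absolute standard normal variable. Lemma \ref{crit} applies.

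\hd{Case (iii).} Now the limit of the centred $\log s$ may be bounded, so we argue directly. We may assume that $X_0$ converges in law, that $\sigma_n\to\sigma$, and that $\tau_{n,j+1}$ and $\tau_{n,n-j}$ converge for each $j\ge0$. We may also assume that $(W_n,W_{n-1},\ldots)$ converges in law to $(\Omega_0,\Omega_1,\ldots)$. By (A1) and (A3), the $\Omega_j$ are exchangeable and orthonormal.

The variables $\theta_n^{-t}X_t=X_0+\sum_{j\le t}\theta_n^{-j}Z_j$ are all dominated by $|X_0|+\bar\tau\sum_j\vartheta^j|\eps_j|$, for some $\vartheta<1$. This series converges a.s.\ by (M1). Hence
\[
(\theta_n^{-n}X_n,\,Z_n,Z_{n-1},\ldots)\cd(Y,\zeta_0,\zeta_1,\ldots),
\]
with independent limits, and $Y$ has no atoms by Result \ref{levy}. Jointly with this, $\theta_n^{-n}a_{n-j}\cd Yu_j$, where $u_j=\theta_\infty^{-j-1}$. Put $\chi=\sum_ju_j\zeta_j/\sum_ju_j^2$ and
\[
U=\frac{\sum_{j\ge0}\Omega_ju_j(\zeta_j-\chi u_j)}{\sum_{j\ge0}(1+\sigma\Omega_j)u_j^2},
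\]
where $\Omega$ is independent of $(Y,\zeta)$.

The denominator of $U$ is a.s.\ nonzero. Indeed, by de Finetti's theorem the $\Omega_j$ are conditionally iid, and their conditional mean is zero because $E\Omega_0\Omega_1=0$. Conditionally, either all $\sigma\Omega_j$ vanish or Result \ref{levy} applies.

The domination above makes the tails of the corresponding finite-sample sums uniformly small in probability. Hence $\theta_n^nT^*\cd U/Y$. The same holds jointly for two replicates $T_1^*,T_2^*$ computed from the same data with independent weights; their limits share $(Y,\zeta)$.

Suppose the bootstrap is consistent. Then, uniformly in $x$,
\[
P(T_1^*\le x,\,T_2^*\le x)-P(T^*\le x)^2=\mathrm{Var}\,P_B(T^*\le x)\le E\Delta_n^2\to0 .
\]
In the limit, $P(U/Y\le x\,|\,Y,\zeta)$ has variance zero at every continuity point $x$ of the law of $U/Y$. So the conditional law of $U/Y$ is a.s.\ nonrandom. Recall that $Y$ is atomless and independent of $(\zeta,\Omega)$. For almost every $\zeta$ there are thus nonzero $y,y'$ with $|y|\ne|y'|$ such that $U/y$ and $U/y'$ have the same law given $\zeta$. This forces $U=0$ a.s.

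But given $\zeta$, the numerator of $U$ has second moment $\sum_ju_j^2(\zeta_j-\chi u_j)^2$. Hence $\zeta_j=\chi u_j\to0$ a.s. This is impossible, because the $\zeta_j$ are independent and $P(|\zeta_j|>c)\ge c$ for some $c>0$. The theorem is proved.

\subsection{Proof of Theorem \ref{main}}

Theorem \ref{suff} gives sufficiency in every part; for (d), apply it to an arbitrary sequence with $|\theta_n|\le\bar\theta_n$.

Necessity in (b) is Theorem \ref{tails}(i). If $\theta_n$ is bounded and $n(1-|\theta_n|)$ does not tend to infinity, then for $F\in\DAN$ some subsequence falls under Theorem \ref{roots}. This proves (c). For (a), the case $|\theta|<1$ is contained in (b). The case $|\theta|=1$ is covered by Theorems \ref{tails}(ii) and \ref{roots}(i), and the case $|\theta|>1$ by Theorem \ref{roots}(iii). For (d), apply (b) with $\theta_n=0$, and then (c) with $\theta_n=\min(\bar\theta_n,1)$.

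\hd{Remark 3.} The Residual Bootstrap also fails at $\theta=1$ (Basawa et al.\ 1991). Unlike the Weighted Bootstrap, it is valid for fixed $|\theta|>1$ and iid errors of finite variance (Basawa et al.\ 1989). Our negative results concern estimation of the law of $T$. They do not by themselves exclude correct coverage of bootstrap intervals, which can survive a random limit; see Cavaliere and Georgiev (2020). Also, when $F\notin\DAN$, we have not classified individual sequences $\theta_n$ accumulating at $\pm1$, apart from the constant ones in (a).

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Anderson, T. W. (1959). \emph{Ann. Math. Statist.} 30, 676--687.
\item Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.
\item Basawa, I. V., Mallik, A. K., McCormick, W. P. and Taylor, R. L. (1989). \emph{Ann. Statist.} 17, 1479--1486.
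\item Basawa, I. V., Mallik, A. K., McCormick, W. P., Reeves, J. H. and Taylor, R. L. (1991). \emph{Ann. Statist.} 19, 1098--1101.
\item Bhattacharya, A. (2012). Resampling in time series models. Project report supervised by A. Bose. arXiv:1201.1166.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Cavaliere, G. and Georgiev, I. (2020). \emph{Econometrica} 88, 2547--2574.
\item Chan, N. H. and Wei, C. Z. (1987). \emph{Ann. Statist.} 15, 1050--1063.
\item Chatterjee, S. and Bose, A. (2005). \emph{Ann. Statist.} 33, 414--436.
\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). \emph{Ann. Probab.} 31, 1228--1240.
\item Davis, R. and Resnick, S. (1985). \emph{Stochastic Process. Appl.} 20, 257--279.
\item Gin\'e, E. and Zinn, J. (1989). \emph{Ann. Statist.} 17, 684--691.
\item Giraitis, L. and Phillips, P. C. B. (2006). \emph{J. Time Ser. Anal.} 27, 51--60.
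\item Gon\c{c}alves, S. and Kilian, L. (2004). \emph{J. Econometrics} 123, 89--120.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Huang, S.-H., Pang, T.-X. and Weng, C. (2014). \emph{Methodol. Comput. Appl. Probab.} 16, 187--206.
\item L\'evy, P. (1931). \emph{Studia Math.} 3, 119--155.
\item Phillips, P. C. B. and Magdalinos, T. (2007). \emph{J. Econometrics} 136, 115--130.
\item Praestgaard, J. and Wellner, J. A. (1993). \emph{Ann. Probab.} 21, 2053--2086.
\item Pr\'a\v{s}kov\'a, Z. (2002). \emph{Kybernetika} 38, 389--404.
\end{description}}

\end{document}
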